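# Asymptotic equivalence of log-concave maximum likelihood and least squares on scores, with applications to isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression estimator that maximizes the likelihood jointly over a convex set of mean vectors and over all log-concave error densities. The errors are i.i.d. and need not be log-concave. Their density is assumed to be continuous, positive inside its interval of support, and subject to a tail condition that holds if the location score has more than two moments. The model is assumed to have complexity of order strictly between $\log n$ and $n$, and to satisfy conditions limiting the influence of small groups of observations. We show that the estimator is then asymptotically equivalent to least squares applied to transformed errors with a variance $\tau^2$. This variance is the inverse Fisher information for log-concave errors, and it is strictly smaller than the error variance unless the errors are Gaussian. The conditions are verified for isotonic regression, for linear models of growing dimension with regular design and, under a stronger tail condition, for classes of Hölder functions with convergent entropy integral. For isotonic regression with equispaced design and more than three error moments, we also obtain Chernoff's limit law at interior points where the regression function is smooth and has positive slope. For log-concave errors its scale is that of the maximum likelihood estimator with known error density.

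## 1. Introduction

Consider observations
$$Y_i=\mu_i+\varepsilon_i,\qquad 1\le i\le n,$$
where $\mu$ belongs to a given set $\mathcal M\subset\mathbb R^n$ and the errors are i.i.d. with mean zero and unknown distribution $Q$. Dümbgen, Samworth and Schuhmacher (2011), cited as [DSS] below, proposed to maximize the likelihood over both $\mathcal M$ and the log-concave error densities. No bandwidth or truncation level is involved. They proved existence and consistency, with linear and isotonic regression as the two examples, and their simulations showed large gains over least squares. This leaves the question of how large the gain is in a nonparametric model, and whether it can turn into a loss when $Q$ is not log-concave.

Adaptation to an unknown error distribution has mostly been studied in location and linear models, beginning with work such as van Eeden (1970) and Bickel (1982). Laha (2021) used log-concave density estimators for the symmetric location problem. Feng, Kao, Xu and Samworth (2024) estimated the best convex loss for linear regression by score matching. Wang and Gao (2026) and Compton and Schramm (2026) treat adaptive rates for symmetric log-concave errors. In nonparametric regression, Linton and Xiao (2007) achieved adaptation with kernel estimators of both the regression function and the score. For a monotone regression function, the limit distribution of least squares is due to Brunk (1970) and Wright (1981), and that of maximum likelihood with a *known* error density is covered by Banerjee (2007). For the joint estimator in nonparametric models, we know of no published result beyond consistency.

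Our aim is to reduce the first-order theory of the joint estimator $\hat\mu$ to that of least squares. Let $e^\psi$ be the log-concave approximation of $Q$, let $g$ be the density of $Q$, and put
$$\rho=-\psi',\qquad b=\int g\,d\rho,\qquad Z_i=\rho(\varepsilon_i)/b .$$
Throughout, $g$ is subject to the regularity and tail condition (E) of Section 2.2.

Section 2 shows that $\tau^2=\operatorname{Var}Z_1$ is smaller than $\operatorname{Var}Q$ unless $Q$ is Gaussian, and equals the inverse Fisher information when $Q$ is log-concave.

The main result is in Section 3. For convex models of complexity $t^2$, where $\log n\ll t^2\ll n$, it states that $\hat\mu$ differs from the least squares fit to $\mu+Z$ by a term of smaller order than $t^2$, in a Huber-type loss and up to an additive constant. The model has to satisfy three conditions on the influence of small groups of observations. We verify them for three families of models. For isotonic regression with design points $i/n$ and more than three error moments, we also prove
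$$n^{1/3}\bigl(\hat\mu_{\lceil nx\rceil}-m_0(x)\bigr)\to_d\bigl(4\tau^2m_0'(x)\bigr)^{1/3}\,\mathbb Z$$
at interior points $x$ near which the regression function $m_0$ has a continuous positive derivative. Here $\mathbb Z$ has Chernoff's distribution. In this setting, ignorance of a log-concave error density costs nothing, and a wrong assumption of log-concavity never makes the limit worse than that of least squares.

The main difficulty is that the fitted log-density jumps to $-\infty$ at the extreme residuals, which a rich model can move. We use a dual formula under which $\hat\mu$ becomes a rank estimator in the sense of Jaeckel (1972), with finite, data-driven scores. Errors with infinite Fisher information, such as exponential errors, are not covered. All proofs are in Section 4.

## 2. Log-concave approximations on the real line

Let $Q$ be a nondegenerate distribution on $\mathbb R$ with finite mean and distribution function $G$. By Theorem 2.2 of [DSS], the supremum
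$$L(Q)=\sup_\phi\Bigl(\int\phi\,dQ-\int e^{\phi(x)}dx+1\Bigr)$$
over upper semicontinuous, coercive, concave functions has a unique maximizer $\psi$. The function $f=e^\psi$ is a probability density, and $\{f>0\}$ has the same interior as the convex support of $Q$. Write $P$ and $F$ for the corresponding distribution and distribution function. A *knot* is a point of $\{f>0\}$ in no neighborhood of which $\psi$ is affine. We use two further facts from [DSS, Remark 2.3, Theorem 2.7 and Remark 2.8].

**(F.1)** $\int\phi\,dP\le\int\phi\,dQ$ for all convex $\phi$.

**(F.2)** The function $H(x)=\int_{-\infty}^x(F-G)$ is nonpositive and tends to $0$ as $x\to\infty$. At each knot, $H(x)=0$ and $G(x-)\le F(x)\le G(x)$.

### 2.1. A dual representation

Let $\mathcal J$ consist of the concave functions on $[0,1]$ that are positive on $(0,1)$ and zero at $0$ and $1$. Jumps at the endpoints are allowed. Define $J_Q=f\circ F^{-1}$ on $(0,1)$, with value zero at the endpoints. Since $J_Q'=\psi'\circ F^{-1}$, we have $J_Q\in\mathcal J$; compare Bobkov (1996). Put
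$$\mathcal L(J,Q)=1+\int_0^1\log J(u)\,du-\int J(G(x))\,dx,\qquad \chi(y)=y-1-\log y .$$

**Theorem 2.1 (Duality).** *For any nondegenerate $Q$ with finite mean, $\mathcal L(J_Q,Q)=L(Q)$, and*
$$L(Q)-\mathcal L(J,Q)\ge\int_0^1\chi(J/J_Q)\,du\ge0\qquad\text{for all }J\in\mathcal J .$$

For the empirical distribution of a vector $r\in\mathbb R^n$ we write $L(r)$ and $\mathcal L(J,r)$. In that case
$$n\int J(G(x))\,dx=\sum_{k=1}^na_kr_{(k)},\qquad a_k=n\Bigl(J\Bigl(\frac{k-1}n\Bigr)-J\Bigl(\frac kn\Bigr)\Bigr).\tag{1}$$
This is Jaeckel's dispersion with the nondecreasing scores $a_k$.

### 2.2. The effective variance

From now on we impose the following condition.

**(E)** $Q$ has mean zero and a continuous density $g$ that is positive on $\{0<G<1\}$. For some $p>2$ and $C<\infty$,
$$g\le C\min(G,1-G)^{1-1/p}.$$

The inequality says that $G^{1/p}$ and $(1-G)^{1/p}$ are Lipschitz continuous. By Hölder's inequality it holds if $g$ is absolutely continuous with $\int|g'/g|^pg<\infty$. Gaussian, logistic and Laplace distributions, Student distributions with finite mean, and finite Gaussian mixtures satisfy it for every $p$.

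On $\{0<G<1\}$ let $\rho$ be the right derivative of $-\psi$, and define
$$I=\int\rho^2\,dQ,\qquad b=\int g\,d\rho,\qquad \tau^2=I/b^2 .$$

**Theorem 2.2 (Variance comparison).** *Under* (E), *$\int\rho\,dQ=0$ and $0<I\le b<\infty$. The number $I$ is the Fisher information of $f$, and*
$$\tau^2\le1/I\le\operatorname{Var}P\le\operatorname{Var}Q .$$
*If $Q$ is log-concave, then $\tau^2=1/I$. Moreover, $\tau^2=\operatorname{Var}Q$ if and only if $Q$ is Gaussian.*

This parallels the inequality of Chernoff and Savage (1958) for normal scores.

**Example 2.3.** A centered gamma distribution with shape parameter $r>2$ and variance one satisfies (E) with $p=r$, and $\tau^2=1-2/r$. The rescaled $t_2$ distribution in Example 2.9 of [DSS] has infinite variance. There $\rho$ is the sign function and $\tau^2=1$.

## 3. Applications to regression problems

Let $\mathcal M\subset\mathbb R^n$ be closed, convex and invariant under addition of constant vectors, and let $\mu\in\mathcal M$. Both may depend on $n$, while $Q$ is fixed. The estimator $\hat\mu$ is any measurable maximizer of $L(Y-m)$ over $m\in\mathcal M$ whose residuals have mean zero. Put
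$$\mathcal V=\Bigl\{v\in\mathcal M-\mu:\sum_iv_i=0\Bigr\},\qquad \hat v=\hat\mu-\mu-\bar\varepsilon\mathbf 1\in\mathcal V .$$
Let $\Pi$ be the Euclidean projection onto $\mathcal V$. With $Z_i=\rho(\varepsilon_i)/b$, the least squares fit in $\mathcal M$ to the unobservable vector $\mu+Z$ is
$$\tilde\mu=\mu+\bar Z\mathbf 1+\Pi Z .$$

### 3.1. Equivalence to least squares

Define
$$h(y)=\min(y^2,|y|),\qquad N(v)=\sum_ih(v_i),\qquad \mathcal V(s)=\{v\in\mathcal V:N(v)\le s^2\}.$$
Let $t=t_n$ satisfy
$$t^2/\log n\to\infty,\qquad t^2/n\to0,\tag{2}$$
and put $\lambda=(n/t^2)^{1/p}$, with $p$ as in (E). Below, $\sigma_1,\sigma_2,\dots$ are independent random signs, and constants do not depend on $n$.

**(M.1)** There are $\kappa>1/p$ and $C<\infty$ such that, for $t\le s\le\sqrt n$ and $0<\pi\le1$,
$$\mathbb E\sup_{v\in\mathcal V(s)}\Bigl|\sum_i\sigma_i\omega_iv_i\Bigr|\le C\pi^\kappa st,$$
where the $\omega_i$ are independent Bernoulli$(\pi)$ variables, independent of the signs.

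**(M.2)** For fixed $K,\eta>0$, we have $\sup_{v\in\mathcal V(Kt)}\|v\|^2=O(\lambda t^2)$ and
$$\mathbb E\sup_{v\in\mathcal V(Kt)}\Bigl|\sum_i\sigma_i\operatorname{sign}(v_i)(|v_i|-\eta)^+\Bigr|=o(t^2).$$

**(M.3)** If $\zeta\in\mathbb R^n$ has i.i.d. coordinates with a fixed, bounded, centered distribution, then $\Lambda(\Pi\zeta)=o_p(t^2/\lambda)$, where $\Lambda(v)=\sum_i\min(|v_i|^{p+1},v_i^2)$.

For $\pi=1$, condition (M.1) is a version of the usual local complexity bound that makes $t$ an upper bound for the order of the least squares error; see Chatterjee (2014). For small $\pi$ it limits the contribution of a random subsample. Conditions (M.2) and (M.3) limit the contribution of large coordinates. All three depend on $Q$ only through $p$.

**Theorem 3.1 (Equivalence).** *Assume* (E), (2) *and* (M.1)–(M.3). *Then $\hat\mu$ exists with probability tending to one, and*
$$N(\hat v-\Pi Z)=o_p(t^2),$$
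$$n\bigl(L(Y-\hat\mu)-L(Y-\mu)\bigr)=\frac b2\bigl(\|Z\|^2-\|Z-\Pi Z\|^2\bigr)+o_p(t^2).$$
*If $Q$ has finite variance, then also $N(\hat\mu-\tilde\mu)=o_p(t^2)$.*

The theorem identifies the leading term of the error whenever the least squares error has order $t$. Where least squares converges faster, it shows only that $N(\hat v)=o_p(t^2)$.

**Theorem 3.2 (Linear regression).** *Assume* (E), *and let $\mathcal V$ be a linear space of dimension $d$, with $d/\log n\to\infty$ and $d/n\to0$. Suppose that $\max_i\Pi_{ii}=O(d/n)$ and*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{v\in\mathcal V,\ \|v\|^2=n}\ \frac1n\sum_iv_i^2\,1\{|v_i|>K\}=0.\tag{3}$$
*Then* (M.1)–(M.3) *hold with $t^2=d$. Moreover, $\|\hat v-\Pi Z\|^2=o_p(d)$ and $\|\hat v\|^2/d\to_p\tau^2$.*

**Theorem 3.3 (Entropy classes).** *Let the design be a regular grid of $n$ points in $[0,1]^D$. Let $\mathcal F$ be a convex, uniformly closed class of functions with a common Hölder exponent $\beta\le1$ and a common Hölder constant. Suppose that its $\eta$-entropy in the supremum norm is $O(\eta^{-\gamma})$, where $0<\gamma<2$. Let $\mathcal M$ consist of the evaluations of $\mathcal F+\mathbb R$ at the design points. If* (E) *holds with*
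$$p>1+2/\gamma\qquad\text{and}\qquad p(p-1)>2+D/\beta,$$
*then* (M.1)–(M.3) *hold with $t^2=n^{\gamma/(2+\gamma)}$.*

This covers Hölder balls of smoothness greater than $D/2$, and convex functions with a fixed Lipschitz constant for $D\le3$. The threshold $1+2/\gamma$ appears in Han and Wellner (2019) as a moment condition on the errors for least squares. Here it is a condition on the scores.

### 3.2. Isotonic regression

Now let $\mathcal M$ be the cone of all nondecreasing vectors, and let $\mu_i=m_0(i/n)$ for a nondecreasing function $m_0:[0,1]\to\mathbb R$. Let $\mathbb Z$ be the minimizer of $W(y)+y^2$, where $W$ is a standard two-sided Brownian motion.

**Theorem 3.4 (Isotonic regression).** *Assume* (E), *and let $Q$ have a finite moment of some order greater than three.*

(a) *We have $N(\hat\mu-\tilde\mu)=o_p(n^{1/3})$.*

(b) *Let $m_0$ be continuously differentiable near $x\in(0,1)$, with $m_0'(x)>0$, and let $k=\lceil nx\rceil$. Then $\hat\mu_k-\tilde\mu_k=o_p(n^{-1/3})$ and*
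$$n^{1/3}\bigl(\hat\mu_k-m_0(x)\bigr)\to_d\bigl(4\tau^2m_0'(x)\bigr)^{1/3}\,\mathbb Z .$$

Ordinary isotonic least squares has the same limit with $\operatorname{Var}Q$ in place of $\tau^2$. By Theorem 2.2, the limit in (b) is strictly more concentrated for every non-Gaussian $Q$ covered by the theorem. For log-concave $Q$ it agrees with the limit that Banerjee (2007) obtains, under smoothness conditions, when $Q$ is known.

## 4. Proofs

For $0<u<1$ put
$$\bar u=\min(u,1-u),\qquad q_u(x)=x(u-1\{x<0\}),\qquad \ell_u(w)=\min(u,w)-uw .$$
Fubini's theorem gives
$$\int\ell_u(G(x))\,dx=\min_c\int q_u(x-c)\,Q(dx).\tag{4}$$
A continuous $J\in\mathcal J$ equals $\int\ell_u\,\nu_J(du)$, where $\nu_J=-J''$. Evaluating this at $u$ and $1-u$ shows that
$$\nu_J[u,1-u]\le\bigl(J(u)+J(1-u)\bigr)/u,\qquad 0<u\le1/2.\tag{5}$$

**Proof of Theorem 2.1.** Every $J\in\mathcal J$ is an increasing limit of continuous members of $\mathcal J$. Hence (4) and (F.1) imply
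$$\int J(G(x))\,dx\ge\int J(F(x))\,dx=\int_0^1J/J_Q\,du.\tag{6}$$
Differentiating the objective in the definition of $L(Q)$ along the multiples of $\psi$ gives $\int\psi\,dQ=\int\psi\,dP$. Thus $L(Q)=\int_0^1\log J_Q$, and (6) yields the asserted inequality.

For $x$ in the interior of $\{f>0\}$, concavity of $J_Q$ gives
$$J_Q(G(x))\le f(x)+\psi'(x)\bigl(G(x)-F(x)\bigr).$$
Outside the closure of that set, $J_Q(G(x))=0$. Fubini's theorem, applied on either side of a mode, gives $\int\psi'(G-F)\,dx=\int\psi\,d(P-Q)=0$. So $\int J_Q(G(x))\,dx\le1$, and equality holds by (6). $\square$

From now on let $\alpha=1-1/p$ and $c_u=G^{-1}(u)$.

**Proof of Theorem 2.2.** At an interior knot, $H$ is twice differentiable and maximal. Therefore $F=G$ and $f\le g$ there. At a finite endpoint of the support, $g$ vanishes, so (F.2) forces $f$ to tend to zero as well. Hence $J_Q$ is continuous. It is affine between the images of knots, and $u\mapsto\bar u^\alpha$ is concave. With $\nu=\nu_{J_Q}$, condition (E) and (5) now give
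$$J_Q(u)\le C\bar u^\alpha,\qquad |J_Q'(u)|\le C\bar u^{-1/p},\qquad \nu[u,1-u]\le Cu^{-1/p}.\tag{7}$$

On each maximal interval without knots, $\rho$ is constant, and $F$ and $G$ have the same range. Consequently $\rho=-J_Q'\circ G$ almost everywhere, and $\nu$ is the image of $d\rho$ under $G$. In particular, $\rho$ has the same distribution under $P$ and $Q$, with mean zero. By (7) and $p>2$,
$$0<I=\int_0^1(J_Q')^2\,du=\int J_Q\,d\nu=\int f\,d\rho\le b\le C\int\bar u^\alpha\,\nu(du)<\infty .$$
Thus $\tau^2\le1/I$, with equality if $f=g$.

The Cauchy–Schwarz inequality applied to $\int x\rho(x)f(x)\,dx=1$ gives $1/I\le\operatorname{Var}P$. Equality requires $\rho$ to be affine, so $P$ is then Gaussian because $f$ is continuous on $\mathbb R$. Finally, $\operatorname{Var}Q-\operatorname{Var}P=-2\int H$, which is nonnegative and vanishes only if $P=Q$. For Gaussian $Q$ all the inequalities are equalities. $\square$

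### Notation and tools for regression

Until the end of the proof of Theorem 3.1, its assumptions are in force. We use symmetrization, Lévy's maximal inequality and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3, Proposition 2.3 and Theorem 4.12).

We also use the functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26). Let $X=\sup_\phi\sum_i\phi_i(\varepsilon_i)$, and suppose that for each $\phi$ the squared lengths of the ranges of $\phi_1,\dots,\phi_n$ sum to at most $s^2$. Then
$$\mathbb P(X\ge\mathbb EX+x)\le\exp\bigl(-x^2/(4s^2)\bigr).\tag{8}$$

Let $Q_n$ be the empirical distribution of the errors, and let $\epsilon_n=C\log n/n$ with $C$ large. By Bernstein's inequality and a union bound over a grid of quantiles, the event
$$Q(B)/2-\epsilon_n\le Q_n(B)\le2Q(B)+\epsilon_n\quad\text{for all intervals }B\tag{9}$$
has probability tending to one. We work on this event.

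Write $U_i=G(\varepsilon_i)$ and
$$\xi_i(u)=u-1\{U_i\le u\},\qquad \Xi(u,v)=\sum_i\xi_i(u)v_i,\qquad s(v)^2=N(v)+t^2 .$$
Then $bZ_i=\int\xi_i\,d\nu$ almost surely. By *peeling* we mean applying a bound on $\mathcal V(s)$ at the radii $s=\min(2^jt,\sqrt n)$, $j\ge0$.

Fix $\theta_0<1/2$ with $\nu[\theta_0,1-\theta_0]>0$. The symbols $\theta$ and $\theta'$ denote numbers in $(0,\theta_0]$ such that neither the number nor its reflection about $1/2$ is an atom of $\nu$. Define
$$Z_i^\theta=\frac1b\int_{[\theta,1-\theta]}\xi_i\,d\nu,\qquad \varphi_\theta(y)=\int_{[\theta,1-\theta]}\int_0^y\bigl(G(c_u+z)-u\bigr)\,dz\,\nu(du).$$
By (E), there is a constant $c_0\in(0,1)$, independent of $\theta$, such that
$$c_0h(y)\le\varphi_\theta(y)\le C_\theta y^2,\qquad \varphi_\theta''(0)\uparrow b\quad\text{as }\theta\downarrow0.\tag{10}$$

**Lemma 4.1.**

(a) *Let $\phi$ be a 1-Lipschitz function with $\phi(0)=0$, applied coordinatewise. For $0\le u'<u''\le1$ and $t\le s\le\sqrt n$,*
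$$\mathbb E\sup_{u\in[u',u''],\,v\in\mathcal V(s)}\bigl|\Xi(u,\phi(v))-\Xi(u',\phi(v))\bigr|\le C(u''-u')^\kappa st .$$

(b) *There are random variables $\Sigma(\theta)\ge0$ with $\mathbb E\Sigma(\theta)\le C\theta^{\kappa-1/p}$ and the following property. If $v\in\mathcal V(\sqrt n)$ and a measure $\nu'$ satisfies $\nu'[u,1-u]\le Ku^{-1/p}$ for all $u$, then*
$$\int_{\bar u<\theta}\ \sup_{\bar w\le4\bar u}|\Xi(w,v)|\;\nu'(du)\le K\,\Sigma(\theta)\,s(v)^2 .$$

(c) *For fixed $\eta>0$, $\ \sup_{u,\,v\in\mathcal V(\sqrt n)}\bigl(|\Xi(u,v)|-\eta N(v)\bigr)=O_p(t^2)$.*

(d) *$\|\Pi Z\|$ and $\|\Pi Z^\theta\|$ are $O_p(t)$, with tail bounds that do not depend on $\theta$.*

**Proof.** For (a), symmetrize, condition on the $U_i$, and apply Lévy's inequality with the summands ordered by $U_i$. Contraction then reduces the claim to (M.1) with $\omega_i=1\{u'<U_i\le u''\}$. Part (c) follows by peeling and Markov's inequality.

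Let $X(u)$ be the supremum of $|\Xi(w,v)|/s(v)^2$ over $\bar w\le u$ and $v\in\mathcal V(\sqrt n)$. Since $\xi_i(0)=\xi_i(1)=0$, peeling gives $\mathbb EX(u)\le Cu^\kappa$. Part (b) holds with
$$\Sigma(\theta)=\sum_{j\ge1}(2^{-j}\theta)^{-1/p}X(2^{3-j}\theta).$$

If $\|\Pi Z\|>Kt$, then a multiple $v$ of $\Pi Z$ satisfies $v\in\mathcal V(Kt)$ and $\langle Z,v\rangle\ge K^2t^2$. By (a) and (7), this has probability at most $C/K$. The same bound applies to $Z^\theta$. $\square$

The link with the likelihood is provided by
$$T_r(u)=\min_c\sum_iq_u(r_i-c),\qquad \Gamma_v=T_\varepsilon-T_{\varepsilon-v},\qquad \Delta(v)=n\bigl(L(\varepsilon-v)-L(\varepsilon)\bigr).$$
For continuous $J\in\mathcal J$, equation (4) gives
$$n\mathcal L(J,\varepsilon-v)=n\mathcal L(J,\varepsilon)+\int\Gamma_v\,d\nu_J.\tag{11}$$

By the duality between quantiles and rank scores (Gutenbrunner and Jurečková, 1992), $T_r(u)$ is the maximum of $\langle a,r\rangle$ over $a\in[u-1,u]^n$ with $\sum_ia_i=0$. Use the maximizer for $r=\varepsilon$ as a candidate for $r=\varepsilon-v$. For $v\in\mathcal V$, this bounds $\Gamma_v(u)$ by a convex combination of the values $\Xi(U_{(j)},v)$ with $j\in\{\lfloor nu\rfloor,\lceil nu\rceil\}$. Hence (9) implies
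$$\Gamma_v(u)\le\sup_{\bar w\le4\bar u}|\Xi(w,v)|\qquad\text{whenever }\bar u\ge2\epsilon_n.\tag{12}$$
This controls extreme quantiles. Central quantiles are handled by the next lemma.

**Lemma 4.2.** *Let $v$ be a random element of $\mathcal V$ with $N(v)=o_p(n)$. Let the random measures $\nu'$ converge vaguely on $(0,1)$ to $\nu$, in probability. Then, for fixed $\theta$,*
$$\int_{[\theta,1-\theta]}\Gamma_v\,d\nu'=b\langle Z^\theta,v\rangle-\sum_i\varphi_\theta(v_i)+o_p\bigl(s(v)^2\bigr).$$

**Proof.** For deterministic $v\in\mathcal V$ put
$$A(c,v)=\sum_i\int_0^{v_i}1\{\varepsilon_i\le c+z\}\,dz,\qquad \bar A(c,v)=\sum_i\int_0^{v_i}\bigl(G(c+z)-G(c)\bigr)\,dz .$$
Since $\sum_iv_i=0$, we have $\bar A=\mathbb EA$ and $A(c,v)=\sum_i\bigl(q_u(\varepsilon_i-v_i-c)-q_u(\varepsilon_i-c)\bigr)$. If $\hat c_u(v)$ is an empirical $u$-quantile of $\varepsilon-v$, it follows that
$$A(\hat c_u(v),v)\le-\Gamma_v(u)\le A(\hat c_u(0),v).\tag{13}$$
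As in Knight (1998), write
$$A(c,v)=-\Xi(G(c),v)+\sum_iR_i(c,v_i),\tag{14}$$
where $R_i(c,y)=\int_0^y\bigl(1\{\varepsilon_i\le c+z\}-1\{\varepsilon_i\le c\}\bigr)dz$. Note that
$$0\le R_i(c,y)\le|y|\,1\{|\varepsilon_i-c|\le|y|\}.\tag{15}$$

Call a random function *negligible* if its ratio to $s(v)^2$ tends to zero in probability, uniformly over $v\in\mathcal V(\sqrt n)$ and its other arguments. Let $c$ range over a compact subinterval of $\{0<G<1\}$. We claim:

(i) $\Xi(u,v)-\Xi(u',v)$ is negligible over $|u-u'|\le\eta_n$, for any sequence $\eta_n\to0$;

(ii) $A(c,v)-\bar A(c,v)+\Xi(G(c),v)$ is negligible.

Fix $\eta\in(0,1)$ and write $v=v'+v''$, where $v'$ is $v$ clipped coordinatewise to $[-\eta,\eta]$. The quantity $\mathcal R(s)=\mathbb E\sup_{\mathcal V(s)}|\sum_i\sigma_iv_i''|$ is $O(st)$ by (M.1) and contraction. It is $o(t^2)$ for $s=O(t)$ by (M.2). So the sum of $\mathcal R(s)/s^2$ over the peeling radii tends to zero. The argument for Lemma 4.1(a) then shows that $\Xi(u,v'')$ is negligible.

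Since $\|v'\|^2\le N(v)$, inequality (8) applies to $\Xi(\cdot,v')$. Divide $[0,1]$ into cells of length about $\eta$. By Lemma 4.1(a) and (8), the oscillation on each cell is at most
$$C\eta^\kappa st+Cs\sqrt{\log n}\le\bigl(C\eta^\kappa+o(1)\bigr)s^2\tag{16}$$
for all $v\in\mathcal V(s)$ and all peeling radii, with probability tending to one. As $\eta$ is arbitrary, (i) follows.

The expression in (ii) is the sum of $\Xi(G(c),v'')$ and the two terms
$$\sum_i\int_{v_i'}^{v_i}\bigl(1\{\varepsilon_i\le c+z\}-G(c+z)\bigr)\,dz,\qquad \sum_i\bigl(R_i(c,v_i')-\mathbb ER_i(c,v_i')\bigr).$$
In the first term, at most $N(v)/\eta^2$ summands are nonzero, and each is 1-Lipschitz in $c$. Rounding $c$ to a grid of mesh $\eta^3$ therefore costs at most $\eta N(v)$. At each of these finitely many grid points, the summands are contractions of the $v_i''$. The expected supremum over $\mathcal V(s)$ is thus at most $4\mathcal R(s)$, and the term is negligible there.

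For the second term and fixed $c$, symmetrization, contraction, (15) and (M.1) bound the expected supremum by $C\eta^\kappa st$. By (8), the bound (16) holds simultaneously at all points $c$ of a grid of mesh $1/n$. It suffices to prove (ii) on that grid, because rounding changes $A-\bar A$ by at most one and changes $\Xi$ negligibly by (i). This proves (ii).

Since $g$ is bounded and uniformly continuous, the functions $\bar A(\cdot,v)/s(v)^2$ are bounded and equicontinuous. For the random $v$ of the lemma, $\hat c_u(v)$ and $\hat c_u(0)$ converge in probability to $c_u$, uniformly on $[\theta,1-\theta]$. So (13), (i) and (ii) give
$$\Gamma_v(u)=\Xi(u,v)-\bar A(c_u,v)+o_p\bigl(s(v)^2\bigr)$$
uniformly on that interval. After division by $s(v)^2$, the right side is bounded and asymptotically equicontinuous in probability. We may therefore replace $\nu'$ by $\nu$ when integrating. $\square$

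Let $J_0$ and $\hat J$ be the maximizers in Theorem 2.1 for the empirical distributions of $\varepsilon$ and $\varepsilon-\hat v$.

**Lemma 4.3.** *For large $n$, on the event* (9), *$J_0(u)\le C(\bar u+\epsilon_n)^\alpha$ for all $u$.*

**Proof.** Let $f_0$ and $F_0$ belong to the log-concave approximation of $Q_n$, and let $G_n$ be the distribution function of $Q_n$. Since $J_0$ is affine between the images of knots and the bound is concave, it suffices to bound $f_0$ at a knot $x$. By symmetry assume $u=F_0(x)\le1/2$.

Put $w=u+40\epsilon_n\le1$. By (F.2) and (9), $G(x)\le2w$. By (E), there is a constant $c>0$ such that $Q[x,x+y]\le w/80$ for $y=cw^{1/p}$. Then $G_n(x+y)-u\le w/20$. Since $\int_x^{x+y}(F_0-G_n)\le0$ by (F.2), we obtain
$$F_0(x+y/2)-u\le w/10 .$$
In particular, $F_0\le3/5$ on $[x,x+y/2]$. Concavity of $J_0$ gives $f_0\ge2f_0(x)/5$ there. Hence $f_0(x)\le w/(2y)=w^\alpha/(2c)$. $\square$

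For $J\in\mathcal J$ and $u_0\le1/4$, the *truncation* $J^*$ at $u_0$ agrees with $J$ on $[u_0,1-u_0]$ and decreases linearly to zero at both ends. Then $J^*\le J$, and $J(u)/J^*(u)\le2u_0/\bar u$ for $\bar u\le u_0$. Consequently
$$\mathcal L(J^*,r)\ge\mathcal L(J,r)-4u_0\qquad\text{for every }r.\tag{17}$$
Applying this to $\hat J$, and using Theorem 2.1 and (11), we obtain
$$\Delta(\hat v)\le\int\Gamma_{\hat v}\,d\nu_{\hat J^*}-B+4nu_0,\qquad B=n\int_0^1\chi(\hat J^*/J_0)\,du\ge0.\tag{18}$$

**Lemma 4.4.** *The estimator exists with probability tending to one. Both $\hat J$ and $J_0$ converge pointwise in probability to $J_Q$. Moreover, $N(\hat v)=O_p(t^2)$, and*
$$\hat J(u)\le O_p(1)\,(\bar u+t^2/n)^\alpha\qquad\text{uniformly in }u.\tag{19}$$

**Proof.** We first apply Theorem 3.6 of [DSS]. It requires that, for each fixed $c\ge1$, the empirical distribution of $Y-m$ approach its expectation in bounded Lipschitz distance, uniformly over $m\in\mathcal M$ with $\|m-\mu\|_1\le cn$. It then yields existence, $\|\hat\mu-\mu\|_1=o_p(n)$, and $L^1$ convergence in probability of the fitted density to $f$.

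The relevant vectors $m-\mu$ lie in $2c\,\mathcal V(\sqrt n)+[-c,c]\mathbf 1$. By (M.1), this set has Rademacher complexity $O(t\sqrt n)=o(n)$. Symmetrization and contraction give the required uniform convergence for each fixed bounded Lipschitz function. The distributions involved have first moments bounded in probability, so finitely many such functions determine the bounded Lipschitz distance up to any prescribed error. Thus the theorem applies.

It also applies to the model $\mu+\mathbb R\mathbf 1$, whose fitted density is a shift of $f_0$. For log-concave densities, $L^1$ convergence implies locally uniform convergence inside the support of the limit. This proves the convergence of $\hat J$ and $J_0$. By concavity, the measures associated with their truncations converge vaguely to $\nu$ whenever $u_0\to_p0$.

Now take $\eta=c_0/20$, $\hat s=s(\hat v)$ and $u_0=\eta\hat s^2/n$. Then $u_0\to_p0$ and $u_0/\epsilon_n\to\infty$. Let $u_0\le u\le1/4$. On $[u,2u]$ we have $\hat J^*\ge\hat J^*(u)/2$ by concavity, and $J_0\le Cu^\alpha$ by Lemma 4.3. Since $\chi(y)\ge y/2-1$, the definition of $B$ gives
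$$\hat J^*(u)\le C\bar u^\alpha\Bigl(1+\frac B{nu_0}\Bigr).\tag{20}$$
By symmetry, concavity, and linearity near the endpoints, (20) holds for all $u$.

We have $\Delta(\hat v)\ge0$. In (18), bound the central part of the integral by Lemma 4.2, Lemma 4.1(c) and (10). Bound the rest by (12), (5), (20) and Lemma 4.1(b). The result is
$$B+c_0N(\hat v)\le\bigl(5\eta+o_p(1)\bigr)\hat s^2+O_p(t^2)+C\,\Sigma(\theta)\bigl(\hat s^2+B/\eta\bigr).$$
For small $\theta$, the event $C\Sigma(\theta)\le\eta/2$ has probability arbitrarily close to one. On it, the terms involving $B$ and $N(\hat v)$ can be absorbed on the left. Hence $B+N(\hat v)=O_p(t^2)$. Now (20) gives (19) for $\bar u\ge u_0$, and concavity extends it to $\bar u<u_0$. $\square$

For a matching lower bound we use the clipped scores $Z^\theta$. Their least squares fit does not depend on how the extreme errors are arranged among themselves.

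**Lemma 4.5.** *For fixed $\theta$, the vector $v=\Pi Z^\theta$ satisfies*
$$\Delta(v)\ge b\langle Z,v\rangle-\frac b2\|v\|^2-o_p(t^2).$$

**Proof.** Fix $\eta>0$ and $\theta'\le\theta/8$. Let $\nu_0$ be the measure associated with the truncation of $J_0$ at $u_0=\eta t^2/n$. By Theorem 2.1, (11) and (17),
$$\Delta(v)\ge\int\Gamma_v\,d\nu_0-4\eta t^2 .$$
By Lemma 4.3 and (5), $\nu_0[u,1-u]\le C\max(u,u_0)^{-1/p}$.

Lemma 4.1(d), (10) and (M.3) give $\sum_i\varphi_{\theta'}(v_i)\le b\|v\|^2/2+o_p(t^2)$. By Lemma 4.2 and Lemma 4.1(b), the integral over $[\theta',1-\theta']$ is therefore at least
$$b\langle Z,v\rangle-\frac b2\|v\|^2-C\,\Sigma(\theta')\,s(v)^2-o_p(t^2).$$

Consider next $u_0\le u<\theta'$; the upper tail is symmetric. Put $\hat c_u=\hat c_u(0)$, so that $G(\hat c_u)\le4u$ by (9). By (13) and (14),
$$-\Gamma_v(u)\le\sup_{w\le4u}|\Xi(w,v)|+\sum_iR_i(\hat c_u,v_i).$$
The first term integrates to at most $C\Sigma(\theta')s(v)^2$.

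For the second term let $\mathcal S=\{i:U_i\le\theta\}$. Condition on $\mathcal S$, on $(\varepsilon_i)_{i\notin\mathcal S}$, and on the order statistics of the errors. This fixes $v$, $\nu_0$, all $\hat c_u$, and the event (9). For $i\in\mathcal S$, the error $\varepsilon_i$ is conditionally uniform on the $|\mathcal S|\ge n\theta/3$ smallest order statistics. Since $G^{1/p}$ is Lipschitz continuous,
$$Q[\hat c_u-y,\hat c_u+y]\le C\bigl(u^\alpha y+\min(y^p,1)\bigr),\qquad y\ge0 .$$
By (9) and (15), the conditional expectation of $R_i(\hat c_u,v_i)$ is at most
$$C_\theta\bigl(u^\alpha v_i^2+\min(|v_i|^{p+1},v_i^2)+\epsilon_n|v_i|\bigr).$$
The same bound holds for $i\notin\mathcal S$, because then $\varepsilon_i-\hat c_u\ge c_\theta-c_{\theta/2}>0$.

Summing over $i$ and integrating with respect to $\nu_0$ gives at most
$$C_\theta\,(\theta')^{1-2/p}\|v\|^2+C_\theta\,\eta^{-1/p}\lambda\bigl(\Lambda(v)+\epsilon_n\sqrt n\,\|v\|\bigr).$$
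The second summand is $o_p(t^2)$ by (M.3), (2) and $p>2$. Apply Markov's inequality conditionally. Then let $n\to\infty$, $\theta'\to0$ and $\eta\to0$, in this order. $\square$

**Proof of Theorem 3.1.** Write $r_\theta$ for any random variable such that
$$\lim_{\theta\to0}\limsup_{n\to\infty}\mathbb P\bigl(|r_\theta|>\eta t^2\bigr)=0\qquad\text{for every }\eta>0 .$$
Let $\tilde v=\Pi Z^\theta$ and
$$\Psi(z)=\max_{v\in\mathcal V}\bigl(\langle z,v\rangle-\|v\|^2/2\bigr)=\bigl(\|z\|^2-\|z-\Pi z\|^2\bigr)/2 .$$
By Lemmas 4.1 and 4.4, $\langle Z-Z^\theta,v\rangle=r_\theta$ for $v\in\{\hat v,\tilde v,\Pi Z\}$. Hence $\Psi(Z^\theta)=\Psi(Z)+r_\theta$, and
$$\|\tilde v-\Pi Z\|^2\le\langle Z^\theta-Z,\tilde v-\Pi Z\rangle=r_\theta.\tag{21}$$
Lemma 4.5 now gives
$$\Delta(\hat v)\ge\Delta(\tilde v)\ge b\Psi(Z)+r_\theta.\tag{22}$$

For an upper bound, use (18) with $u_0=\eta t^2/n$. By (19), (5), (12) and Lemma 4.1(b), the integral over $\bar u<\theta$ is at most $r_\theta$. Since $\eta>0$ is arbitrary, Lemma 4.2 yields
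$$\Delta(\hat v)\le b\langle Z^\theta,\hat v\rangle-\sum_i\varphi_\theta(\hat v_i)+r_\theta .$$
The projection inequality $\langle Z^\theta-\tilde v,\hat v-\tilde v\rangle\le0$ turns this into
$$\Delta(\hat v)\le b\Psi(Z)-b\sum_iD(\hat v_i,\tilde v_i)+r_\theta,\qquad D(y,z)=\frac{\varphi_\theta(y)}b-yz+\frac{z^2}2.\tag{23}$$

By (10), there is $c_1\in(0,1/4]$ with $\varphi_\theta\ge2c_1bh$ for all $\theta$. There are also $\eta_\theta\in(0,1)$ and $d_\theta\to0$ such that $\varphi_\theta(y)\ge(1-d_\theta)by^2/2$ for $|y|\le\eta_\theta$. We claim that
$$D(y,z)\ge\frac{c_1}4h(y-z)-d_\theta h(y)-|yz|\,1\{|z|>c_1\eta_\theta\}.$$
For $|y|\le\eta_\theta$, complete the square. For $|y|>\eta_\theta$, use $h(y)\ge\eta_\theta|y|$ and $h(y-z)\le4h(y)+4h(z)$.

The last term in this inequality, summed over the coordinates, is at most $C_\theta\|\hat v\|\Lambda(\tilde v)^{1/2}$. This is $o_p(t^2)$ by (M.2) and (M.3). So (23) gives
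$$\Delta(\hat v)\le b\Psi(Z)-\frac{bc_1}4N(\hat v-\tilde v)+r_\theta .$$
Together with (21) and (22), this proves the first two assertions on letting $\theta\to0$. If $Q$ has finite variance, then $n(\bar\varepsilon-\bar Z)^2=O_p(1)$, which gives the third. $\square$

**Proof of Theorem 3.2.** By (3), there is $K\ge1$ such that, for large $n$, half of the squared norm of each $v\in\mathcal V$ lies on coordinates with $|v_i|\le K\|v\|/\sqrt n$. Hence $\|v\|^2\le4K^2N(v)$ whenever $N(v)\le n$. The expectation in (M.1) is therefore at most $2Ks\sqrt{\pi d}$, so (M.1) holds with $\kappa=1/2$.

For (M.2), note that $\sum_i(|v_i|-\eta)^+\le\eta^{-1}\sum_iv_i^21\{|v_i|>\eta\}$. By (3), this is $o(d)$ uniformly over $\|v\|^2=O(d)$.

For bounded $\zeta$, the coordinates of $\Pi\zeta$ are sub-Gaussian with variance parameter $O(d/n)$. Thus $\mathbb E\Lambda(\Pi\zeta)=O\bigl(d(d/n)^{(p-1)/2}\bigr)$, which gives (M.3).

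Theorem 3.1 and the norm comparison give $\|\hat v-\Pi Z\|^2=o_p(d)$. Finally, the diagonal part of $Z^\top\Pi Z/d$ tends to $\tau^2$ by the weak law of large numbers, since its weights are $O(1/n)$. The off-diagonal part has mean zero and variance at most $2\tau^4/d$. $\square$

**Proof of Theorem 3.3.** The vectors in $\mathcal V$ have uniformly bounded coordinates, so $N(v)$ and $\|v\|^2$ are comparable. Let $\mathcal R$ be the expectation in (M.1), and let $X=\sup_{\mathcal V(s)}\sum_i\omega_iv_i^2$. Symmetrization and contraction give $\mathbb EX\le C(\pi s^2+\mathcal R)$. Dudley's entropy bound, applied given the $\omega_i$, and Hölder's inequality give
$$\mathcal R\le C(\pi n)^{\gamma/4}(\mathbb EX)^{1/2-\gamma/4}.$$
Therefore
$$\mathcal R\le C\pi^{1/2}t^{1+\gamma/2}s^{1-\gamma/2}+C\pi^{\gamma/(2+\gamma)}t^2 .$$
This is (M.1) with $\kappa=\gamma/(2+\gamma)>1/p$.

Hölder continuity on the grid implies $\|v\|_\infty\le C(N(v)/n)^{\beta/(2\beta+D)}$, which gives (M.2). For bounded $\zeta$, symmetrization, contraction and the argument for Lemma 4.1(d) give $\|\Pi\zeta\|=O_p(t)$. Condition (M.3) follows from $\Lambda(v)\le\|v\|^2\|v\|_\infty^{p-1}$ and the second assumption on $p$. $\square$

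**Proof of Theorem 3.4(a).** Let $\mathbb E|\varepsilon_1|^q<\infty$ with $q>3$. Decrease $p$ so that $2<p\le2q/3$. Put $t^2=n^{1/3}$ and $B_n=n^{1/q}$. Then $B_n\le\lambda$ and $B_n=o(t^2)$.

By Theorems 3.6 and 3.8 of [DSS], the estimator exists with probability tending to one, and the fitted error density is $L^1$-consistent. Its modes are therefore $O_p(1)$. Call a maximal index interval on which $\hat\mu$ is constant a *block*. Some residual in the last block is at least the smallest mode, since otherwise lowering that block would increase the likelihood. Similarly, some residual in the first block is at most the largest mode. Hence
$$\hat\mu_n-\hat\mu_1\le\max_iY_i-\min_iY_i+O_p(1)=o_p(B_n).$$
The min–max formula for isotonic least squares and the law of large numbers give $\tilde\mu_n-\tilde\mu_1=O_p(1)$. So it suffices to verify (M.1)–(M.3) for the nondecreasing vectors $m$ with $m_n-m_1\le B_n$.

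For such a vector, $v=m-\mu$ has the representation
$$v_i=\int\bigl(1\{m_i>y\}-1\{\mu_i>y\}\bigr)\,dy .$$
At each level $y$, the integrand is plus or minus the indicator of an index interval. One endpoint of this interval is determined by $\mu$ and $y$. Let $l(y)$ be its length.

A centered random walk $X_l$ with step variance $\pi$ satisfies $\mathbb E\sup_l(|X_l|-al)\le\pi/a$ for $a>0$ (Kingman, 1962). Consider a fixed set of levels of measure $B$ on which $\int l(y)\,dy\le L$. Optimizing over $a$, we see that it contributes at most $2\sqrt{\pi BL}$ to the expectation in (M.1).

For the levels in $[\mu_1-1,\mu_n+1]$ we may take $B=O(1)$ and $L=O(s\sqrt n)$. For the remaining levels we may take $B=O(B_n)$ and $L=s^2$. The total is at most
$$C\sqrt\pi\,\bigl(t^{3/2}s^{1/2}+B_n^{1/2}s\bigr),$$
which proves (M.1) with $\kappa=1/2$.

The same argument applies to $(v-\eta)^+=\max(m,\mu+\eta)-(\mu+\eta)$ and to $(-v-\eta)^+$, with $B=O(B_n)$ and $L=K^2t^2/\eta$. It gives the bound $O(tB_n^{1/2})=o(t^2)$. Also $\|v\|^2\le CB_nN(v)$. Thus (M.2) holds.

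For bounded $\zeta$, with probability tending to one, every average over $l$ consecutive coordinates is at most $C\sqrt{\log n/l}$ in absolute value. The min–max formula then gives
$$|(\Pi\zeta)_i|\le C\sqrt{\log n/l}+\mu_{i+l}-\mu_{i-l},\qquad l<i\le n-l .$$
Also $\|\Pi\zeta\|_\infty=O(1)$. Taking $l$ of order $y^{-2}\log n$ shows that at most $Cy^{-3}\log n$ coordinates exceed $y$ in absolute value. Hence $\Lambda(\Pi\zeta)=O_p(\log n)$, and (M.3) holds because $t^2/\lambda$ is a positive power of $n$. $\square$

**Proof of Theorem 3.4(b).** Put $\delta=n^{-1/3}$. Let $\mathcal X\subset(0,1)$ be a compact neighborhood of $x$ near which $m_0'$ is continuous and positive. We prove the equivalence for any sequence $k=k_n$ with $k/n\in\mathcal X$. Lemmas 4.1 and 4.4 are available by the proof of part (a), with $\kappa=1/2$. Inequalities below hold with probability tending to one.

*Step 1: The fitted scores.* Let $r=\varepsilon-\hat v$, and let $a_1\le\dots\le a_n$ be the scores (1) of $\hat J$. By Theorem 2.1, $\hat\mu$ minimizes the convex function $m\mapsto\sum_ja_j(Y-m)_{(j)}$ over $\mathcal M$. Hence there is a convex combination $(S_1,\dots,S_n)$ of arrangements of the scores, each ordered like $r$, such that
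$$\sum_{i\le j}S_i\ge0\quad\text{for all }j,\text{ with equality if }j\text{ ends a block}.\tag{24}$$
Define $S(y)=a_{j(y)}$, where $j(y)=\max(1,\#\{i:r_i\le y\})$. Then $S_i\le S(y)$ if $r_i\le y$, and $S_i\ge S(y)$ otherwise. By Lemma 4.4, $S\to_p\rho$ at the continuity points of $\rho$.

Apply Lemma 4.1(a) with $\phi=|\cdot|$, and use Markov's inequality at dyadic values of $u$. Since $\|\hat v\|_1=O_p(n\delta)$, we obtain
$$\sum_{i:\,U_i>1-u}|\hat v_i|\le\frac{nu\,e(u)}8,\qquad e(u)=\bigl(\delta+\delta^2u^{-1/2}\bigr)\log^3n,$$
for all $u\in[n^{-1}\log^2n,1/2]$. By (9), the sum has at least $nu/3$ terms. So at least $nu/5$ residuals exceed $c_{1-u}-e(u)$. Concavity of $\hat J$ and (19) imply
$$S\bigl(c_{1-u}-e(u)\bigr)\le O_p(1)\,(u+\delta^2)^\alpha/u,\tag{25}$$
uniformly in this range. A symmetric bound holds in the lower tail.

Choose $\gamma>0$ with $1/p+\gamma<1/2$, and let $u_1=\delta^{2+\gamma}$. For $u_1\le u\le1/2$ we have $e(u/2)=o(u^{1/p})$ uniformly, while $c_{1-u/2}-c_{1-u}\ge cu^{1/p}$ by (E). Thus (25) and its counterpart give
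$$\sup_{[c_u,\,c_{1-u}]}|S|\le O_p(1)\,u^{-1/p-\gamma},\qquad u_1\le u\le1/2.\tag{26}$$
Let $S^\circ$ be $S$ with its argument clipped to $[c_{u_1},c_{1-u_1}]$, and put $\beta_n=\delta^{-1}\int S^\circ\,dQ$. Then
$$S^\circ(y)-\beta_n\delta=\int\bigl(G(c)-1\{y<c\}\bigr)\,dS^\circ(c).\tag{27}$$
Note that $\beta_n$ does not depend on $k$.

*Step 2: Local sums.* Fix $z\in\mathbb R$ and $M>0$, and put $d_i=z\delta+\mu_k-\mu_i$. We claim that, uniformly over intervals $\mathcal W\subset\{i:|i-k|\le M\delta^{-2}\}$,
$$\delta\sum_{i\in\mathcal W}\bigl(S(\varepsilon_i-d_i)-\beta_n\delta-b(Z_i-d_i)\bigr)\to_p0.\tag{28}$$
In this window $d_i=O(\delta)=o(u_1^{1/p})$, and $\delta^{-2}u_1\to0$. So all $\varepsilon_i-d_i$ lie in $[c_{u_1},c_{1-u_1}]$, and we may replace $S$ by $S^\circ$. In view of (27), consider
$$X_{\mathcal W}(c)=\delta\sum_{i\in\mathcal W}\bigl(G(c)-1\{\varepsilon_i<c+d_i\}\bigr).$$

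The sequential empirical process is asymptotically tight and equicontinuous (van der Vaart and Wellner, 1996, Theorem 2.12.1). Split the window into finitely many pieces on which $d_i/\delta$ varies arbitrarily little, and bound the indicators by monotonicity on each piece. This gives
$$X_{\mathcal W}(c)=\delta\sum_{i\in\mathcal W}\bigl(\xi_i(G(c))-g(c)d_i\bigr)+o_p(1)\tag{29}$$
uniformly in $\mathcal W$ and $c$. It also allows us to replace $dS^\circ$ by $d\rho$ on $[c_\theta,c_{1-\theta}]$.

For the tails, center $X_{\mathcal W}$, symmetrize, and apply Lévy's inequality first in $i$ and then in $c$. For $u\ge u_1$ this gives
$$\mathbb E\sup_{\mathcal W}\ \sup_{c\notin(c_u,c_{1-u})}|X_{\mathcal W}(c)|\le C\bigl(u^{1/2}+u^\alpha\bigr),\tag{30}$$
where the second term bounds the mean. The main term in (29) satisfies the same bound for all $u$. By (26) and (7), the corresponding integrals outside $[c_\theta,c_{1-\theta}]$ are $O_p(\theta^{1/2-1/p-\gamma})$. Since $\int(\xi_i(G(c))-g(c)d_i)\,d\rho(c)=b(Z_i-d_i)$, claim (28) follows.

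*Step 3: Localization.* Fix $\beta\in\mathbb R$ and consider the event
$$E=\{\hat v_k>z\delta,\ \beta_n\le\beta\}.$$
Let $a$ be the first index of the block containing $k$. On $E$ we have $r_i<\varepsilon_i-d_i$ for all $i\ge a$. Therefore (24) implies
$$\sum_{i=a}^jS(\varepsilon_i-d_i)\ge0\qquad\text{for all }j\ge k.\tag{31}$$

We show that $y=\delta^2(k-a)$ is $O_p(1)$ on $E$. First, $k-a\le n\delta^{1/2}$, since a longer block would force $N(\hat v)\ge c\delta^{-3/2}$, contrary to Lemma 4.4. Choose $K>0$ with $bK/2>\beta+1$. Then choose $M$ such that $d_i\ge K\delta$ for $i\le k'=k-\lceil M\delta^{-2}\rceil$. We may assume $a\le k'$.

A union bound and the maximal inequality for averages give, for all $i<k$,
$$1-U_i\ge\frac1{(k-i)\log^2n},\qquad \sum_{j=i}^{k-1}\frac1{1-U_j}\le(k-i)\log^2n.\tag{32}$$
For the second inequality, truncate the summands at $n^2$, after which their mean is $O(\log n)$.

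Let $a\le i\le k'$. If $1-U_i\ge u_1$, then $S(\varepsilon_i-d_i)\le S^\circ(\varepsilon_i-K\delta)$. Otherwise put $l=(k-i)/n$. By (32), $l\ge\delta^{1-\gamma}/\log^2n$ and $1-U_i\ge n^{-1}\log^2n$, and
$$e(1-U_i)\le2\sqrt{\delta l}\,\log^4n=o(l).$$
Hence $e(1-U_i)\le d_i$, and (25) gives $S(\varepsilon_i-d_i)\le O_p(\delta^{2\alpha})/(1-U_i)$. For these indices also $S^\circ(\varepsilon_i-K\delta)\ge0$, because $\rho$ is positive in the upper tail. Since $2\alpha>1$, (32) yields
$$\delta\sum_{i=a}^{k'}S(\varepsilon_i-d_i)\le\delta\sum_{i=a}^{k'}S^\circ(\varepsilon_i-K\delta)+o_p(1)\,y .$$

Apply (27) to the sum on the right. The drift satisfies
$$\int\bigl(G(c+K\delta)-G(c)\bigr)\,dS^\circ(c)\ge bK\delta/2 .$$
For the centered part, the argument for (30) gives the bound $C(2^ju)^{1/2}$ on windows of length at most $2^j\delta^{-2}$ ending at $k'$. By (26) and summation over $j$, that part contributes $O_p(1)(1+y^{2/3})$. The indices in $(k',k]$ are covered by (28). So (31) with $j=k$ implies
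$$0\le\bigl(\beta-bK/2+o_p(1)\bigr)y+O_p(1)\bigl(1+y^{2/3}\bigr),$$
and $y=O_p(1)$ on $E$.

*Step 4: Comparison with least squares.* Put $z'=z-\beta/b$. Define $V_j$, $0\le j\le n$, by $V_k=0$ and
$$V_j-V_{j-1}=\delta\bigl(\mu_j+Z_j-\mu_k-z'\delta\bigr).$$
Pass to a subsequence along which $k/n\to x'$. On the time scale $\delta^{-2}$, the process $V$ converges locally in distribution to
$$\tau W(y)+m_0'(x')y^2/2-z'y .$$
By Kolmogorov's inequality on dyadic ranges, its minima over $j<k$ and over $j\ge k$ are attained within $O_p(\delta^{-2})$ of $k$. The two limiting minima differ almost surely, since the limit process has a unique minimizer, which is nonzero (Kim and Pollard, 1990).

By (28), (31) and Step 3, we have $\min_{j<k}V_j\le\min_{j\ge k}V_j+o_p(1)$ on $E$. Hence $\min_{j<k}V_j<\min_{j\ge k}V_j$ on $E$, outside an event of vanishing probability. By the min–max formula, this strict inequality means that $\tilde\mu_k>\mu_k+z'\delta$.

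Let $D_k=(\hat v_k-\tilde\mu_k+\mu_k)/\delta$. The sequence $(\tilde\mu_k-\mu_k)/\delta$ is tight, by the min–max formula and Kolmogorov's inequality. Applying the preceding conclusion on finite grids of values $z$, and then reversing signs and the order of the indices, we obtain
$$\mathbb P\bigl(\beta_n\le\beta,\ D_k>\beta/b+\eta\bigr)\to0,\qquad \mathbb P\bigl(\beta_n\ge\beta,\ D_k<\beta/b-\eta\bigr)\to0\tag{33}$$
for all $\beta\in\mathbb R$ and $\eta>0$.

By part (a), $n^{-1}\sum_i\mathbb E\min(D_i^2,1)\to0$. So $D_k\to_p0$ for *some* deterministic sequence with $k/n\in\mathcal X$. For that sequence, (33) forces $\beta_n\to_p0$. As $\beta_n$ does not depend on $k$, (33) then gives $D_k\to_p0$ for *every* such sequence.

Since $\bar\varepsilon=o_p(\delta)$, this proves $\hat\mu_k-\tilde\mu_k=o_p(n^{-1/3})$. The variables $Z_i$ are i.i.d. with mean zero and variance $\tau^2$, so the stated limit law holds for $\tilde\mu_k$ by Brunk (1970) and Wright (1981). It therefore holds for $\hat\mu_k$. $\square$
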